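# How many moments does selective inference need? Sharp limits after multiple randomized queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovic and Taylor (2016) proved a selective CLT that allows arbitrarily rare selection events, provided the data have exponential moments. We determine how far that assumption can be weakened. We consider a sample mean of fixed dimension with known covariance and a bounded $q$-th moment, $q>2$, subjected to fixed polyhedral queries with independent additive randomization. Let $m$ be the sum of the codimensions of the recession cones of the selection regions. For LASSO queries with a fixed Gram matrix, $m$ counts the discarded variables.

If $q>m$, Student randomization with few degrees of freedom makes the plugin Gaussian and bootstrap pivots uniformly valid, however rare the selection. If $q\le m$, then for every randomization and every sample size, no estimator has uniformly bounded error after selection.

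For $q<m$ we also find two sharp thresholds for the selection probability, optimized over fixed randomizations. The plugin Gaussian pivot works down to $n^{-\gamma}$, with critical exponent $\gamma=m(q-2)/(2(m-q))$. A trimmed pivot works down to $\exp(-\kappa^n)$ for every $\kappa<m/(m-q)$. For larger $\kappa$, no estimator is uniformly consistent.

## 1. Introduction

In the conditional approach to inference after model selection (Lee et al., 2016; Fithian et al., 2014), the law $\mathbb F^n$ of a sample is replaced by its law $\mathbb F^*$ given the outcome of the selection. If that outcome is unlikely, $\mathbb F^*$ can concentrate on samples that the central limit theorem does not describe. Tian and Taylor (2018) showed that randomizing the selection can prevent this. For a single threshold, logistic noise gives a selective CLT that is uniform in the mean.

Markovic and Taylor (2016), henceforth MT, extended this uniformity to affine selection events and randomizations with a smooth Lipschitz log-density. They also introduced a bootstrap pivot, proved valid under local alternatives, and a framework for combining independently randomized queries. Both uniform results assume that the data have a bounded moment generating function near zero, which MT call (MGF).

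The later results that we know of keep either a tail condition of this kind or a restriction on rarity. Panigrahi (2023) treats rare selection events in data carving under exponential-type moment conditions. Perry et al. (2026) need only third moments, but their coverage theorem assumes local alternatives. The parametric theory of Rasines and Young (2023) keeps the selection probability bounded below.

Without selection, any moment of order $q>2$ gives a uniform CLT. We ask how many moments the guarantee of MT requires, when both the randomization and the inferential procedure may be chosen freely.

### 1.1. Contributions of this paper

The setting is that of Section 3, where the index $m$ is defined.

- **(T1) Log-concave randomization needs exponential moments.** For a single threshold with such noise, (MGF) cannot be replaced by any moment bound of subexponential growth, whatever procedure is used (Proposition 1).
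- **(T2) The exact number of moments.** If $q>m$, both pivots of MT are uniformly valid under a suitable Student randomization (Theorem 3). If $q\le m$, every estimator fails under every independent randomization (Theorem 4).
- **(T3) The limit of the plugin Gaussian pivot.** For $q<m$, we find the exact polynomial order of selection probability that this pivot can tolerate (Theorem 5).
- **(T4) The limit of all procedures.** For $q<m$, the corresponding threshold for arbitrary procedures is doubly exponential in $n$. We find its exact base and a pivot that works for every smaller base (Theorem 6).

Theorem 4 differs from the classical impossibility results. Bahadur and Savage (1956) use classes with no uniform moment bound, whereas our class satisfies a uniform CLT before selection. Leeb and Pötscher (2006) show that the distribution of an estimator cannot be estimated uniformly. Here the parameter itself cannot.

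Several ingredients have precedents. Transferring consistency through moments of the selective likelihood ratio is due to Tian and Taylor (2018). Polynomial-tailed noise is used in differential privacy (Nissim et al., 2007; Bun and Steinke, 2019). The principle that conflicts between independent sources are settled by adding tail exponents appears in Bayesian robustness (O'Hagan, 1990). The index $m$, the cascade of outliers behind Theorem 4, and the two thresholds appear to be new.

### 1.2. Outline

Section 2 treats one-dimensional examples, and Section 3 gives the general setup. Sections 4 and 5 state the two halves of (T2). Section 6 states (T3) and (T4). All proofs are in the supplement.

## 2. Simple example: a mean after randomized tests

Let $\xi_1,\dots,\xi_n$ be i.i.d. from $\mathbb F$, with mean $\mu$ and variance 1, and let $Y=\sqrt n\,\bar\xi$. In the first example of MT, the mean is reported when $Y+\omega>\mathfrak t$, for independent noise $\omega$. Let $\mathbb F^*$ be the joint law of the data and the noise given this event. Throughout the paper, an estimator may use both the data and the noise.

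**Proposition 1 (Exponential moments are necessary).** *Suppose $\mathbb Ee^{\lambda\omega}<\infty$ for some $\lambda>0$. Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\log\Psi(r)=o(r)$. Let $\mathcal F_\Psi$ be the class of laws with variance 1 and $\mathbb E\Psi(|\xi-\mu|)\le\Psi(3)+1$. For every $n$, every $L<\infty$ and every estimator $\hat\mu$,*
$$\inf_{\mathbb F\in\mathcal F_\Psi}\mathbb F^*\{|\hat\mu-\mu|\le L\}=0 .$$

This covers Gaussian, Laplace and logistic noise, and every other log-concave law. Taking $\Psi(r)=1+r^3$ shows that the consistency lemma in Section 5 of MT needs a tail hypothesis beyond their condition (CLT). Its proof uses an exponential moment that its statement omits.

Heavier noise repairs this example, but not every example. The following heuristic explains why.

Suppose $K$ randomized two-sided tests all fail to reject, so that $|Y+\omega_k|\le1$ for $k\le K$, although $\sqrt n\mu=-R$ is very negative. One explanation is that every $\omega_k$ fell near $R$. Since a probability law has finite mass, this has probability $o(R^{-K})$ for most $R$, whatever noise is used. Another explanation is a single outlier in the data. A bound on the $q$-th moment allows this to have probability of order $R^{-q}$ for fixed $n$. So the outlier is the likelier explanation when $q\le K$.

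One outlier could simply be deleted. Our lower bound repeats the competition at $n$ widely separated scales, until every selected observation is an outlier.

## 3. General setup

### 3.1. Data and queries

Write $|\cdot|$ for the Euclidean norm, and let $G\sim\mathcal N(0,I_p)$. Fix $q>2$ and a constant $B\ge(1+2(\mathbb E|G|^q)^{1/q})^q$. Let $\mathcal F_q$ be the class of laws $\mathbb F$ on $\mathbb R^p$ with arbitrary mean $\mu$ such that
$$\operatorname{Cov}(\xi)=I_p,\qquad \mathbb E|\xi-\mu|^q\le B. \tag{Mom}$$
A known nonsingular covariance reduces to this case by a linear change of variables. The target is $\theta=\eta^T\mu$, for any fixed unit vector $\eta$. For an i.i.d. sample, put
$$Y=\sqrt n\,\bar\xi,\qquad Z=Y-\sqrt n\mu,\qquad T=\eta^TZ=\sqrt n(\eta^T\bar\xi-\theta).$$

The selection event is the intersection of $K$ affine events of the form used by MT:
$$A_kY+\omega_k\in H_k,\qquad k=1,\dots,K.$$
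Here $A_k\in\mathbb R^{d_k\times p}$ has rank $d_k$. The set $H_k$ is a convex polyhedron with nonempty interior, whose faces may be included or omitted. These objects do not depend on $n$. Adaptive queries are covered, because we condition on the whole sequence of outcomes.

The $\omega_k\sim\mathbb G_k$ are independent of each other and of the data. Define
$$Q(y)=\prod_{k=1}^K\mathbb G_k(H_k-A_ky),\qquad \pi_n(\mathbb F)=\mathbb E\,Q(Y),\qquad \ell=\frac{Q(Y)}{\pi_n(\mathbb F)}.$$
Thus $\pi_n$ is the selection probability and $\ell$ is the selective likelihood ratio.

A *randomization* is any choice of the $\mathbb G_k$ for which $Q>0$ on a set of positive Lebesgue measure. As before, $\mathbb F^*$ is the joint law of the data and the noise given selection. Statements about $\mathbb F^*$ refer to laws with $\pi_n(\mathbb F)>0$.

### 3.2. The index of a selection event

The closure of $H_k$ is the sum of a polytope and a recession cone $\mathcal C_k$. Define
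$$m_k=d_k-\dim\mathcal C_k,\qquad m=\sum_{k=1}^Km_k .$$
Informally, $m_k$ counts the directions in which $H_k$ is bounded on both sides.

- **One-sided threshold.** The region is a half-line, so $m_k=0$.
- **Forward stepwise, with a fixed Gram matrix.** The variable and sign chosen at a step determine a full-dimensional cone. Each step has $m_k=0$.
- **Marginal screening.** Keeping the set $E$ with given signs gives a product of $|E|$ half-lines and $p-|E|$ bounded intervals. So $m_k=p-|E|$.
- **LASSO, with a fixed Gram matrix.** Let $\Gamma\succ0$ include any ridge term, and minimize $\frac12\beta^T\Gamma\beta-\beta^T(Y+\omega)+\lambda\|\beta\|_1$. By the KKT conditions, the solution has support $E$ and signs $\sigma_E$ exactly when $Y+\omega$ lies in
$$\{\Gamma\beta+\lambda u:\ \beta_{-E}=0,\ \operatorname{sign}\beta_E=u_E=\sigma_E,\ \|u_{-E}\|_\infty\le1\}.$$
The recession cone has dimension $|E|$, so again $m_k=p-|E|$.

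### 3.3. Plugin Gaussian and bootstrap pivots

Let $\phi$ be the standard normal density. In our setting, the two pivots of MT are
$$\mathcal P^G=\frac{\int_{|u|\ge|T|}Q(Y+(u-T)\eta)\,\phi(u)\,du}{\int_{\mathbb R}Q(Y+(u-T)\eta)\,\phi(u)\,du},
\qquad
\mathcal P^B=\frac{\widehat{\mathbb E}\big[\mathbb 1\{|T^\sharp|\ge|T|\}\,Q(Y+(T^\sharp-T)\widehat C)\big]}{\widehat{\mathbb E}\big[Q(Y+(T^\sharp-T)\widehat C)\big]} .$$
Here $\widehat{\mathbb E}$ averages over resamples drawn with replacement, and $T^\sharp=\sqrt n\,\eta^T(\bar\xi^\sharp-\bar\xi)$. The vector $\widehat C=\widehat\Sigma\eta/(\eta^T\widehat\Sigma\eta)$ uses the empirical covariance $\widehat\Sigma$. A pivot is set to 1 if a denominator vanishes.

We call a pivot $\mathcal P$ *valid over* classes $\mathcal F_n$ if, at the true value of $\theta$,
$$\lim_{n\to\infty}\ \sup_{\mathbb F\in\mathcal F_n}\ \sup_{t\in[0,1]}\big|\mathbb F^*\{\mathcal P\le t\}-t\big|=0 .$$

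## 4. Selective CLT under Student randomization

*Student randomization* with $\nu>0$ degrees of freedom gives $\omega_k$ a density proportional to
$$(1+|w|^2/\tau^2)^{-(d_k+\nu)/2},\qquad w\in\mathbb R^{d_k}.$$
The scale $\tau>0$ is fixed and arbitrary. The noise does not depend on $H_k$, yet the resulting selection probability decays at a rate governed by the index.

**Lemma 2 (Polynomial growth of the selection probability).** *Under Student randomization, $Q$ is positive. With $s=m+K\nu$, there is a constant $C_0$ such that, for all $y$ and $z$,*
$$|\log Q(y+z)-\log Q(y)|\le C_0|z|,\qquad Q(y+z)\le C_0(1+|z|)^s\,Q(y). \tag{Poly}$$

**Theorem 3 (Enough moments).** *Suppose $q>\max(2,m)$, and use Student randomization with $m+K\nu<q$.*

1. *Both $\mathcal P^G$ and $\mathcal P^B$ are valid over $\mathcal F_q$.*
2. *If events determined by the data have probability tending to zero uniformly over $\mathcal F_q$, then so do their probabilities after selection.*
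3. *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that the confidence set $\{\theta:\mathcal P^G>\alpha\}$ always lies within $C_\alpha/\sqrt n$ of $\eta^T\bar\xi$.*

In this setting, Theorem 3 removes (MGF) from the selective CLT of MT. It also removes local alternatives from their bootstrap theorem.

## 5. Consistency after selection: a lower bound

The condition $q>m$ cannot be relaxed, even to equality.

**Theorem 4 (Too few moments).** *Suppose $2<q\le m$. For every $n$, every randomization, every estimator $\hat\theta$ and every $L<\infty$,*
$$\inf_{\mathbb F\in\mathcal F_q}\mathbb F^*\{|\hat\theta-\theta|\le L\}=0 .$$

The randomization may depend on $n$ and be arbitrarily diffuse. Applied to midpoints, the theorem shows that every confidence interval of bounded length has worst-case selective coverage zero.

Consider $K$ LASSO views as in Section 3.2, with active sets $E_1,\dots,E_K$. For $q>2$, uniformly valid root-$n$ inference is attainable if and only if
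$$q>\sum_{k=1}^K(p-|E_k|).$$
Each discarded variable costs one moment in each view. For forward stepwise, every $q>2$ suffices.

**Remark.** The conclusions are unchanged if we condition on the LASSO active sets without their signs. The lower bounds use only that the region lies within a bounded distance of $\operatorname{span}\mathcal C_k$, and this span is the same for all signs. The upper bounds use only (Poly), which is preserved by finite sums.

**Remark.** The indices add because the queries are randomized independently, as in MT. Suppose instead that a common Student vector in $\mathbb R^p$ is first added to $Y$ in all queries. Then $Q$ is convolved with its density, and (Poly) holds with $s=p+\nu$. With this shared noise and small $\nu$, any $q>\max(2,p)$ suffices, whatever $K$ is.

## 6. Rare selection events with too few moments

Assume now that $2<q<m$. We ask how unlikely the selection must be before inference fails. Put
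$$\gamma_*=\frac{m(q-2)}{2(m-q)},\qquad \kappa_*=\frac{m}{m-q},\qquad \mathcal F_{q,n}(a)=\{\mathbb F\in\mathcal F_q:\pi_n(\mathbb F)\ge a\}.$$

### 6.1. Plugin Gaussian pivot

**Theorem 5 (Polynomial threshold).** *Suppose $2<q<m$.*

1. *If $0<\gamma<\gamma_*$, then under Student randomization with $\nu$ small enough, $\mathcal P^G$ and $\mathcal P^B$ are valid over $\mathcal F_{q,n}(n^{-\gamma})$.*
2. *If $\gamma>\gamma_*$, then for every randomization not depending on $n$, there are laws $\mathbb F_n\in\mathcal F_{q,n}(n^{-\gamma})$, for large $n$, such that $\mathcal P^G\to0$ in $\mathbb F_n^*$-probability. The selective coverage therefore tends to zero at every level.*

For example, three moments and ten discarded variables give $\gamma_*=5/7$.

### 6.2. Trimmed pivot

Among the closed balls of radius $\sqrt n$ centred at the observations, choose one that contains the most observations. Let $\hat I$ index the observations in it, and let $N=|\hat I|$. Let $\tilde\xi$ be their mean, and put $\tilde T=\sqrt N(\eta^T\tilde\xi-\theta)$. Define
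$$\mathcal P^{\rm tr}=\frac{\int_{|u|\ge|\tilde T|}Q\big(Y+\sqrt{N/n}\,(u-\tilde T)\eta\big)\,\phi(u)\,du}{\int_{\mathbb R}Q\big(Y+\sqrt{N/n}\,(u-\tilde T)\eta\big)\,\phi(u)\,du}.$$
The vector $Y$ still uses the full sample, so the trimmed observations stay in the selection event at their observed values. If nothing is trimmed, then $\mathcal P^{\rm tr}=\mathcal P^G$.

**Theorem 6 (Doubly exponential threshold).** *Suppose $2<q<m$.*

1. *If $1<\kappa<\kappa_*$, then under Student randomization with $\nu$ small enough, $\mathcal P^{\rm tr}$ is valid over $\mathcal F_{q,n}(e^{-\kappa^n})$. The set $\{\theta:\mathcal P^{\rm tr}>\alpha\}$ has diameter at most $C_\alpha/\sqrt n$ with selective probability tending to one, uniformly over these classes.*
2. *If $\kappa>\kappa_*$, then for every randomization not depending on $n$, all large $n$ and every estimator $\hat\theta$,*
$$\inf_{\mathbb F\in\mathcal F_{q,n}(e^{-\kappa^n})}\mathbb F^*\{|\hat\theta-\theta|\le n\}\le\frac2n .$$

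Both parts come from one recursion. Suppose selection is to force outliers of sizes $R_1\ll R_2\ll\cdots$. The $j$ smallest must together be a likelier explanation than the noise, which requires roughly $(R_1\cdots R_j)^{-q}\ge R_j^{-m}$. Then $\log(R_1\cdots R_j)$ grows by a factor $\kappa_*$ with each further outlier. Forcing all $n$ observations to be outliers thus has a doubly exponential cost.

## 7. Conclusion

For affine selection on a sample mean, the moments needed for robustness to all rare events are determined by the recession cones of the selection regions. Attaining this limit requires, in general, giving up log-concave noise. Log-concavity is what supports the Langevin sampler of MT, so efficient computation under Student noise deserves separate study.

Our upper bounds do not cover the remainders of asymptotically linear statistics, such as those caused by a random Gram matrix. We have also not located the rarity threshold of the bootstrap pivot. Theorem 5 shows only that it tolerates every exponent below $\gamma_*$.

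# Supplement

Constants $C,c>0$ may change from line to line. They never depend on $n$ or $\mathbb F$.

We use two classical inequalities. Let $X_i$ be independent centred real variables, let $V=\sum_i\mathbb EX_i^2$, and let $r\ge2$. Rosenthal (1970) gives
$$\mathbb E\Big|\sum_iX_i\Big|^r\le C_r\Big(V^{r/2}+\sum_i\mathbb E|X_i|^r\Big).$$
The Fuk–Nagaev inequality (Nagaev, 1979) gives, for $t>0$,
$$\mathbb P\Big\{\Big|\sum_iX_i\Big|>t\Big\}\le C_rt^{-r}\sum_i\mathbb E|X_i|^r+2e^{-c_rt^2/V}.$$
Applying them coordinatewise, we get, uniformly over $\mathcal F_q$,
$$\mathbb E|Z|^q\le C,\qquad \mathbb P\{|Z|>t\}\le Cn^{1-q/2}t^{-q}+Ce^{-ct^2}. \tag{1}$$

Let $\Pi_k$ be the orthogonal projection onto $(\operatorname{span}\mathcal C_k)^\perp$. It has rank $m_k$, and $\Pi_kH_k$ is bounded.

## A. Proofs of Section 4

**Proof of Lemma 2.** Fix $k$ and $u\in\mathbb R^{d_k}$, and put $r=\operatorname{dist}(u,H_k)$. The noise has a density, so we may take $H_k$ closed. We claim that
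$$c(1+r)^{-m_k-\nu}\le\mathbb G_k(H_k-u)\le C(1+r)^{-m_k-\nu}. \tag{2}$$

For the upper bound, write $w\in H_k-u$ as $w'+\Pi_kw$, with $w'\in\operatorname{span}\mathcal C_k$. The component $\Pi_kw$ lies in a ball of fixed radius, and $|w|\ge(r+|w'|)/2$. Hence
$$\mathbb G_k(H_k-u)\le C\int_{\mathbb R^{d_k-m_k}}(1+r+|w'|)^{-d_k-\nu}\,dw'\le C(1+r)^{-m_k-\nu}.$$

For the lower bound, write the point of $H_k$ nearest to $u$ as $a+e$, with $a$ in the polytope and $e\in\mathcal C_k$. Fix a ball $O_k\subset H_k$. The set
$$O_k+e+\{v\in\mathcal C_k:|v|\le1+r\}$$
is contained in $H_k$ and lies within $C(1+r)$ of $u$. Its volume is at least $c(1+r)^{d_k-m_k}$. Multiplying by the density bound $c(1+r)^{-d_k-\nu}$ proves (2).

Now $1+\operatorname{dist}(u,H_k)\le(1+|v|)(1+\operatorname{dist}(u+v,H_k))$. So (2) gives
$$\mathbb G_k(H_k-u-v)\le C(1+|v|)^{m_k+\nu}\,\mathbb G_k(H_k-u).$$
Taking the product over $k$ proves the second inequality in (Poly). The first holds because the Student log-density is Lipschitz. ∎

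By (Poly) and Jensen's inequality,
$$\pi_n(\mathbb F)\ge C_0^{-1}Q(\sqrt n\mu)\,\mathbb E(1+|Z|)^{-s}\ge c\,Q(\sqrt n\mu).$$
Therefore
$$\ell\le C(1+|Z|)^s. \tag{3}$$

For a positive function $w$ on $\mathbb R^p$, define
$$\mathcal P_w(z)=\frac{\int_{|u|\ge|\eta^Tz|}w(z+(u-\eta^Tz)\eta)\,\phi(u)\,du}{\int_{\mathbb R}w(z+(u-\eta^Tz)\eta)\,\phi(u)\,du}.$$
Then $\mathcal P^G=\mathcal P_w(Z)$ for $w=Q(\sqrt n\mu+\cdot)$. If $w$ satisfies (Poly), comparing both integrands with their value of $w$ at $u=0$ gives
$$\mathcal P_w(z)\le C\int_{|u|\ge|\eta^Tz|}(1+|u|)^s\phi(u)\,du. \tag{4}$$

**Lemma 7 (Compactness).** *Let $Z_n\Rightarrow G$. Let $w_n$ be bounded positive functions satisfying (Poly) with common constants. Suppose $\ell_n=w_n(Z_n)/\mathbb Ew_n(Z_n)$ is uniformly integrable. Then, under the law with density $\ell_n$, we have $\mathcal P_{w_n}(Z_n)\Rightarrow\mathrm{Unif}[0,1]$.*

**Proof.** Normalize so that $w_n(0)=1$. By tightness and uniform integrability, there is $r$ with $\mathbb E[\ell_n;|Z_n|\le r]\ge1/2$ for all $n$. Hence $\mathbb Ew_n(Z_n)\le2C_0(1+r)^s$, and $w_n(Z_n)$ is uniformly integrable as well.

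By Arzelà–Ascoli, every subsequence has a further subsequence along which $w_n\to w$ locally uniformly. The limit is positive and satisfies (Poly). If $z_n\to z$, dominated convergence gives $\mathcal P_{w_n}(z_n)\to\mathcal P_w(z)$. For bounded continuous $f$, the extended continuous mapping theorem and uniform integrability give
$$\mathbb E\big[f(\mathcal P_{w_n}(Z_n))\,w_n(Z_n)\big]\to\mathbb E\big[f(\mathcal P_w(G))\,w(G)\big]=\mathbb E[w(G)]\int_0^1f .$$
The equality is the probability integral transform for $|\eta^TG|$ under the tilted law, given the component of $G$ orthogonal to $\eta$. Divide by the same limit for $f=1$. ∎

**Lemma 8 (Both pivots).** *Assume (Poly). Let $\mathbb F_n\in\mathcal F_q$ be a sequence along which $\ell$ is uniformly integrable. Then $\mathcal P^G$ and $\mathcal P^B$ converge to $\mathrm{Unif}[0,1]$ under $\mathbb F_n^*$. Events determined by the data whose probability tends to zero before selection also have probability tending to zero after selection.*

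**Proof.** The last assertion follows directly from uniform integrability. Lyapunov's CLT gives $Z\Rightarrow G$, so Lemma 7 handles $\mathcal P^G$. It remains to show that $\mathcal P^B-\mathcal P^G\to0$ in probability before selection.

Since $q>2$, we have $\widehat\Sigma\to I_p$ and $\max_i|\xi_i-\bar\xi|/\sqrt n\to0$ in probability. Also $Z$ is tight. It therefore suffices to treat deterministic sequences of samples for which these two limits hold and $Z$ is bounded. Pass to a subsequence along which $Z\to z$ and $Q(\sqrt n\mu+\cdot)/Q(\sqrt n\mu)\to w$ locally uniformly.

By Lindeberg's CLT, $T^\sharp\Rightarrow\mathcal N(0,1)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\widehat{\mathbb E}e^{\pm T^\sharp}\le\exp(\eta^T\widehat\Sigma\eta)$$
for large $n$. After division by $Q(\sqrt n\mu)$, the integrands in $\mathcal P^B$ are at most $C(1+|T^\sharp|)^s$, so they are uniformly integrable. Since $\widehat C\to\eta$, we get $\mathcal P^B\to\mathcal P_w(z)$. This is also the limit of $\mathcal P^G$. ∎

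**Proof of Theorem 3.** By (1) and (3), $\mathbb E\ell^{q/s}\le C$, and $q/s>1$. So Lemma 8 applies to every sequence in $\mathcal F_q$. Weak convergence to a continuous law implies uniform convergence of the distribution functions. This proves parts 1 and 2. By (4), $\mathcal P^G>\alpha$ implies $|T|\le C_\alpha$, which is part 3. ∎

## B. Tools for the lower bounds, and proof of Proposition 1

The first lemma plants outliers while keeping the mean and covariance exact.

**Lemma 9 (Planting atoms).** *Let $v_j$ be finitely many vectors with $|v_j|\ge1$. Let $\epsilon_j>0$ satisfy $\sum_j\epsilon_j|v_j|^2\le1/4$. Put $\epsilon=\sum_j\epsilon_j$ and*
$$b=-\frac{\sum_j\epsilon_jv_j}{1-\epsilon},\qquad W=\Big(\frac{I_p-\sum_j\epsilon_jv_jv_j^T}{1-\epsilon}-bb^T\Big)^{1/2}.$$
*Let $U$ be standard Gaussian or uniform on $\{\pm1\}^p$. Then $|b|\le1/3$ and $\|W\|\le2$, and the law*
$$\mathbb F=\sum_j\epsilon_j\delta_{\mu+v_j}+(1-\epsilon)\,\mathrm{Law}(\mu+b+WU)$$
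*has mean $\mu$ and covariance $I_p$. If $\sum_j\epsilon_j|v_j|^q\le1/4$, then $\mathbb F\in\mathcal F_q$.*

**Proof.** Both $\epsilon$ and $|\sum_j\epsilon_jv_j|$ are at most $1/4$, so $|b|\le1/3$. The matrix under the square root has eigenvalues in $[3/4-1/9,\,4/3]$. The mean and covariance follow by substitution. Under the last hypothesis, the $q$-th central moment is at most
$$\tfrac14+\mathbb E(\tfrac13+2|U|)^q\le\mathbb E(1+2|U|)^q\le B.$$
The final step uses Minkowski's inequality and $\sqrt p\le(\mathbb E|G|^q)^{1/q}$. ∎

We call the last component of this mixture the *bulk*.

**Proof of Proposition 1.** Here $Q(y)=\mathbb P\{\omega>\mathfrak t-y\}\le Ce^{\lambda y}$. Choose $y_0$ with $Q(y_0)>0$. For $R\ge3$, apply Lemma 9 with $U$ uniform on $\{\pm1\}$ and
$$\mu=y_0/\sqrt n-R,\qquad v_1=R,\qquad \epsilon=\frac1{4(R^2+\Psi(R))}.$$
The resulting law $\mathbb F_R$ lies in $\mathcal F_\Psi$.

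With probability $\epsilon^n=e^{-o(R)}$, all observations are drawn from the atom $y_0/\sqrt n$, and then $Y=y_0$. Otherwise $Y\le y_0-(R-3)/\sqrt n$, so $Q(Y)$ is exponentially small in $R$. As $R\to\infty$ with $n$ fixed, $\mathbb F_R^*$ therefore converges in total variation to a single law.

Take $J$ values of $R$ that are more than $2L$ apart, each large enough that $\mathbb F_R^*$ is within $1/J$ of the limit. The corresponding events $\{|\hat\mu-\mu|\le L\}$ are disjoint. One of them has probability at most $1/J$ under the limit law, and hence at most $2/J$ under its own $\mathbb F_R^*$. Let $J\to\infty$. ∎

The second lemma finds displacements that the noise is unlikely to undo. Assume $m\ge1$. The map $\Pi_kA_k$ has rank $m_k$, so its kernel is a proper subspace whenever $m_k\ge1$. Fix a closed ball $O\subset\{x:\eta^Tx\ge1\}$ of positive radius that misses all these kernels. For some $\Lambda\ge1$,
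$$R\le\eta^Tx\le|x|\le\Lambda R\qquad\text{for all }x\in RO. \tag{5}$$

**Lemma 10 (Unlikely displacements).** *There is a constant $C_1\ge1$, not depending on the randomization, with the following property. Let $\rho\ge1$, and let $\mathcal J$ be a nonempty finite set of pairs $(y,h)$, with $y\in\mathbb R^p$ and $h$ a nonzero integer. For every $R\ge1$ there is $x\in RO$ such that*
$$Q(y+hx+u)\le C_1|\mathcal J|^K\,\delta(R)\,(\rho/R)^m\qquad\text{for all }(y,h)\in\mathcal J,\ |u|\le\rho .$$
*Here $\delta(R)\le1$. Also $\delta(R)\to0$ as $R\to\infty$ when $\mathcal J$, $\rho$ and the randomization are fixed.*

**Proof.** Since $\Pi_kH_k$ is bounded, there is $C$ such that, for $|u|\le\rho$,
$$\mathbb G_k(H_k-A_k(y+u))\le\bar Q_k(y):=\mathbb P\{|\Pi_k(A_ky+\omega_k)|\le C\rho\}.$$
If $m_k=0$, then $\bar Q_k=1$.

Suppose $m_k\ge1$, and let $X$ be uniform on $RO$. The vector $\Pi_kA_kX$ has density at most $CR^{-m_k}$ on the range of $\Pi_k$. Since $|h|\ge1$, every fixed $w$ satisfies
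$$\mathbb P\{|\Pi_k(A_k(y+hX)+w)|\le C\rho\}\le C'(\rho/R)^{m_k}.$$
Because $|\Pi_kA_kX|\ge cR$, this probability is zero for all large $R$. Integrating over $w\sim\mathbb G_k$ and using dominated convergence gives, for all $(y,h)\in\mathcal J$,
$$\mathbb E\,\bar Q_k(y+hX)\le C'\delta_k(R)(\rho/R)^{m_k},$$
where $\delta_k\le1$ and $\delta_k(R)\to0$.

By Markov's inequality and a union bound, with probability at least $1/2$ each variable $\bar Q_k(y+hX)$ is at most $2K|\mathcal J|$ times its mean. Choose such a value $x$ of $X$, and multiply over $k$. ∎

## C. Proofs of Theorem 4 and Theorem 6, part 2

Fix $n$, $L>0$, an integer $J\ge2$, and a point $y_0$ with $Q(y_0)>0$. We construct $J$ laws in $\mathcal F_q$ that have well separated targets and nearly the same selective law.

**The laws.** We will choose radii
$$r_1\ge1,\qquad r_{l+1}\ge\Lambda r_l+2L+1,\qquad R_1=r_J,\qquad R_j\ge2\Lambda R_{j-1}\quad(2\le j\le n), \tag{6}$$
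and vectors $a_l\in r_lO$ for $l\le J$ and $x_j\in R_jO$ for $2\le j\le n$. Put $x_1=0$. Define points $e_j=e_1+\sqrt n\,x_j$, with $e_1$ determined by
$$\sum_{j=1}^ne_j=\sqrt n\,y_0 .$$

Let $\mathbb F_l$ be the law of Lemma 9, with $U$ uniform on $\{\pm1\}^p$ and
$$\mu_l=e_1-\sqrt n\,a_l,\qquad v_j=\sqrt n\,(a_l+x_j),\qquad \epsilon_j=\frac1{4n|v_j|^q}.$$
By (5) and (6), $|v_j|\ge1$, so $\mathbb F_l\in\mathcal F_q$. The planted atoms are $e_1,\dots,e_n$ for every $l$. The targets $\theta_l=\eta^T\mu_l$ are more than $2L$ apart. With $D=4n(2\Lambda\sqrt n)^q$, we also have
$$\epsilon_1^{-1}\le Dr_l^q,\qquad \epsilon_j^{-1}\le DR_j^q\quad(1\le j\le n). \tag{7}$$

**The possible samples.** Under $\mathbb F_l$, let $N_j$ count the draws from the atom $e_j$, and let $N_0$ count the draws from the bulk. Then
$$Y=y_0-N_0a_l+\sum_{j=2}^n(N_j-1)x_j+u,\qquad |u|\le\rho:=\sqrt n(1+2\sqrt p). \tag{8}$$

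Let $\Omega=\{N_1=\dots=N_n=1\}$. On $\Omega$ we have $Y=y_0$. The complement of $\Omega$ is partitioned by the events $\Omega_j$, $1\le j\le n$, that $j$ is the largest index with $N_j\ne1$. Before selection,
$$\mathbb P(\Omega)=n!\prod_{i=1}^n\epsilon_i,\qquad \mathbb P(\Omega_j)\le n!\prod_{i>j}\epsilon_i .$$
Consequently,
$$\frac{\mathbb F_l^*(\Omega_j)}{\mathbb F_l^*(\Omega)}\le\frac{\sup_{\Omega_j}Q(Y)}{Q(y_0)}\prod_{i\le j}\epsilon_i^{-1}. \tag{9}$$
The masses of the atoms with index above $j$ have cancelled. On $\Omega_j$, those atoms also drop out of (8). This lets us choose the vectors one at a time.

**Choosing the vectors.** Put
$$M=nJ\,C_1(J4^n)^K\rho^mD^n/Q(y_0).$$
On $\Omega_1$ we have $N_1=0$ and $N_0=1$, so $Y=y_0-a_l+u$. Choose each $a_l$ by Lemma 10, with radius $r_l$ and $\mathcal J=\{(y_0,-1)\}$.

Now let $j\ge2$, and suppose all the $a_l$ and $x_2,\dots,x_{j-1}$ have been chosen. On $\Omega_j$, we have $Y=y+hx_j+u$, where
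$$y=y_0-N_0a_l+\sum_{2\le i<j}(N_i-1)x_i,\qquad h=N_j-1\ne0 .$$
As $l$ and the counts vary, these pairs form a set $\mathcal J_j$ of size at most $J\binom{2n}n\le J4^n$. This set depends only on the vectors already chosen. Choose $x_j$ by Lemma 10, with radius $R_j$ and this set.

Let $\delta^{(j)}$ be the function supplied by Lemma 10 at step $j$. By (7), every ratio in (9) is at most $1/(nJ)$ provided that
$$M\,\delta^{(1)}(r_l)\,r_l^{q-m}\le1\quad(l\le J),\qquad M\,\delta^{(j)}(R_j)\,R_j^{q-m}\prod_{i<j}R_i^q\le1\quad(j\ge2). \tag{10}$$
Since $q\le m$ and each $\delta^{(j)}$ tends to zero, we can satisfy (6) and (10) by taking the radii large enough, one after another. Then $\mathbb F_l^*(\Omega)\ge1-1/J$ for every $l$.

**Proof of Theorem 4.** Given $\Omega$ and selection, the sample is a uniformly random ordering of $e_1,\dots,e_n$. Independently of the ordering, each $\omega_k$ has law $\mathbb G_k$ conditioned on $H_k-A_ky_0$. This joint law does not depend on $l$.

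The $J$ events $\{|\hat\theta-\theta_l|\le L\}$ are disjoint, so one of them has probability at most $1/J$ under this common law. For that $l$,
$$\mathbb F_l^*\{|\hat\theta-\theta_l|\le L\}\le2/J. \tag{11}$$
Since $J$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 6, part 2.** Now $q<m$, and the randomization and $y_0$ are fixed. Take $J=L=n$, so that $\log M=O(n\log n)$. We use only the bound $\delta^{(j)}\le1$.

Set $r_1=M^{1/(m-q)}$ and $r_{l+1}=\Lambda r_l+2n+1$. Then
$$\zeta:=\max\{\log R_1,\ \log(2\Lambda)\}=O(n\log n).$$
Write $S_j=\sum_{i\le j}\log R_i$, and define
$$\log R_j=j\zeta+\frac q{m-q}S_{j-1},\qquad j\ge2 .$$
Consecutive values of $\log R_j$ differ by at least $\zeta$, so (6) holds. Since $(m-q)\zeta\ge\log M$, so does (10).

The definition gives $S_j=\kappa_*S_{j-1}+j\zeta$, and hence $S_n\le n^2\zeta\kappa_*^n$. By (7),
$$\pi_n(\mathbb F_l)\ge Q(y_0)\,\mathbb P(\Omega)\ge Q(y_0)D^{-n}e^{-qS_n}.$$
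For $\kappa>\kappa_*$ and large $n$, this is at least $e^{-\kappa^n}$ for every $l$. Now apply (11). ∎

## D. Remaining proofs of Section 6

### D.1. Proof of Theorem 5

**Part 1.** Since $\gamma<\gamma_*$, for small $\nu$ the exponent $s=m+K\nu$ satisfies $\gamma(1-q/s)<q/2-1$. Choose $r>1$ with $\gamma(r-q/s)<q/2-1$.

On $\mathcal F_{q,n}(n^{-\gamma})$ we have $\ell\le n^\gamma$. By (1) and (3),
$$\mathbb E\ell^r=\int_0^{n^\gamma}ru^{r-1}\,\mathbb P\{\ell>u\}\,du\le C+Cn^{1-q/2}\,n^{\gamma(r-q/s)}\le C .$$
So Lemma 8 applies to every sequence drawn from these classes.

**Part 2.** Since $\gamma>\gamma_*$, we can choose $\beta$ with
$$\beta(m-q)>q/2-1,\qquad q/2-1+q\beta<\gamma .$$
Let $R=n^\beta$. Lemma 10, with $\mathcal J=\{(0,-1)\}$ and $\rho=\log n$, gives $x\in RO$ such that
$$Q(-x+u)\le C_1(\log n)^mR^{-m}\qquad\text{for }|u|\le\log n .$$

Let $\mathbb F_n$ be the law of Lemma 9 with Gaussian $U$, mean $\mu=-x/\sqrt n$, and one atom $v_1=\sqrt n\,x$ of mass $\epsilon=1/(4|v_1|^q)$. Then $n\epsilon\asymp n^{1-q/2}R^{-q}$. Also $\sqrt n\,b\to0$ and $W\to I_p$. Given that $N_1$ observations come from the atom, $Y$ is distributed as
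$$(N_1-1)x+\frac{n-N_1}{\sqrt n}\,b+\sqrt{1-N_1/n}\;WG .$$

We split the selection probability according to $N_1$.

- The event $N_1=0$ contributes at most $C_1(\log n)^mR^{-m}+Ce^{-c\log^2n}=o(n\epsilon)$.
- The event $N_1\ge2$ contributes at most $(n\epsilon)^2=o(n\epsilon)$.
- The event $N_1=1$ has probability $(1+o(1))n\epsilon$. Given this event, $Y\to G$ in total variation.

Since $\mathbb EQ(G)>0$, we get $\pi_n(\mathbb F_n)\sim n\epsilon\,\mathbb EQ(G)$. This exceeds $n^{-\gamma}$ for large $n$. Moreover, under $\mathbb F_n^*$, the law of $Y$ converges in total variation to the law with density proportional to $Q(y)e^{-|y|^2/2}$. By (5), $T=\eta^T(Y+x)\to\infty$ in $\mathbb F_n^*$-probability.

Put $\chi(y)=\int_{-1}^0Q(y+t\eta)\,dt$. For $T\ge1$, the numerator of $\mathcal P^G$ is at most $2\phi(T)/T$, and its denominator is at least $\phi(T)\chi(Y)$. So
$$\mathcal P^G\le\frac2{T\chi(Y)} .$$
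Lebesgue differentiation on lines parallel to $\eta$, together with Fubini's theorem, shows that $\chi(y)>0$ for almost every $y$ with $Q(y)>0$. By the convergence in total variation, $1/\chi(Y)$ is bounded in $\mathbb F_n^*$-probability. Hence $\mathcal P^G\to0$. ∎

### D.2. Proof of Theorem 6, part 1

For $\nu$ small enough, we can choose $q'\in(0,q)$ with
$$\kappa':=\frac s{s-q'}>\kappa .$$
All limits below are uniform over $\mathcal F_{q,n}(e^{-\kappa^n})$.

**Step 1: a likelihood bound for subsamples.** Let $I\subset\{1,\dots,n\}$ be fixed, and put $V=n^{-1/2}\sum_{i\in I}(\xi_i-\mu)$. Let $\mathcal E$ be an event determined by $(\xi_i)_{i\in I}$, on which $|V|\le r$. We claim that
$$\mathbb F^*(\mathcal E)\le C(1+r)^s\,\mathbb P(\mathcal E). \tag{12}$$
Indeed, $Y-V$ is independent of $(\xi_i)_{i\in I}$. So (Poly) gives
$$\mathbb E[Q(Y);\mathcal E]\le C_0(1+r)^s\,\mathbb P(\mathcal E)\,\mathbb EQ(Y-V)$$
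and
$$\pi_n(\mathbb F)\ge C_0^{-1}\,\mathbb E(1+|V|)^{-s}\;\mathbb EQ(Y-V).$$
By Jensen's inequality, $\mathbb E(1+|V|)^{-s}\ge(1+\sqrt p)^{-s}$. This proves (12).

**Step 2: the outliers lie at separated scales.** Put $\varrho_i=|\xi_i-\mu|/\sqrt n$. Call $i$ *near* if $\varrho_i\le1/2$, and *far* if $\varrho_i>2$. By (12) and Markov's inequality, the selective probability that some index is neither near nor far is at most $Cn^{1-q/2}$.

A far index has *level* $l_i\ge1$, defined by $2^{l_i}<\varrho_i\le2^{l_i+1}$. We claim that, with selective probability tending to one,
$$q'\sum_{i\in I}l_i<s\max_{i\in I}l_i\qquad\text{for every nonempty set $I$ of far indices.} \tag{13}$$

Fix $j$ indices, and a list of levels for them that violates (13). By (12), the selective probability that these indices have these levels is at most
$$C\big(4j\,2^{\max_il_i}\big)^s\prod_iBn^{-q/2}2^{-ql_i}\le C(4j)^s\prod_iBn^{-q/2}2^{-(q-q')l_i}.$$
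Sum over the levels, over the at most $n^j$ choices of indices, and over $j$. The selective probability that (13) fails is at most
$$C\sum_{j\ge1}(4j)^s\big(Cn^{1-q/2}\big)^j\to0 .$$

**Step 3: a positive fraction of the sample is near.** Suppose there are $f\ge1$ far indices, and let $S_j$ be the sum of the $j$ smallest levels. By (13),
$$q'S_j<s(S_j-S_{j-1}).$$
Thus $S_j>\kappa'S_{j-1}$. Since $S_1\ge1$, we get $S_f\ge(\kappa')^{f-1}$.

Let $S$ be the sum of all levels, with $S=0$ if no index is far. Before selection,
$$\mathbb E\,2^S\le\big(1+\mathbb E[\varrho_1;\varrho_1>2]\big)^n\le(1+Bn^{-q/2})^n\le e^B .$$
The lower bound on the selection probability therefore gives
$$\mathbb F^*\{S>2\kappa^n\}\le e^{\kappa^n}e^B4^{-\kappa^n}\to0 .$$
So with selective probability tending to one, $(\kappa')^{f-1}\le2\kappa^n$. Since $\kappa'>\kappa$, there is $c_0>0$ such that, with selective probability tending to one, at least $c_0n$ indices are near.

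**Step 4: the trimming rule finds the near observations.** Work on the events of Steps 2 and 3. A ball of radius $\sqrt n$ centred at a near observation contains exactly the near observations.

A ball centred at a far observation contains only far observations. Their values $\varrho_i$ exceed 2 and differ by at most 2, so their levels differ by at most one. Each level is then at least half the largest. By (13), the ball contains fewer than $2s/q'$ observations.

Let $I_0$ be the set of indices that are not far. We have shown that $\hat I=I_0$ and $|I_0|\ge c_0n$, with selective probability tending to one.

**Step 5: the pivot.** By Step 4, it suffices to study the pivot computed from $I_0$. Condition on $I_0$, with $N=|I_0|\ge c_0n$, and on the values of the far observations.

Before selection, the remaining observations are i.i.d. from $\mathbb F$ conditioned on $|\xi-\mu|\le2\sqrt n$. Put
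$$\tilde Z=N^{-1/2}\sum_{i\in I_0}(\xi_i-\mu).$$
Then $Y=y'+\sqrt{N/n}\,\tilde Z$, where $y'$ is fixed by the conditioning. Selection tilts this conditional law by $w(\tilde Z)$, where
$$w(z)=Q\big(y'+\sqrt{N/n}\,z\big).$$
The function $w$ satisfies (Poly) with the same constants as $Q$, and the pivot equals $\mathcal P_w(\tilde Z)$.

Take any sequence of laws and of conditioning values. The truncated law has mean $\mu+O(n^{(1-q)/2})=\mu+o(n^{-1/2})$. Its covariance tends to $I_p$, and its $q$-th central moment is bounded. So $\tilde Z\Rightarrow G$ by Lyapunov's CLT.

The summands of $\tilde Z$ are bounded by $2/\sqrt{c_0}$. By Rosenthal's inequality, every moment of $\tilde Z$ is therefore bounded. As in (3), the conditional likelihood ratio is at most $C(1+|\tilde Z|)^s$, so it is uniformly integrable.

Lemma 7 now shows that the pivot is asymptotically uniform, uniformly over the laws and the conditioning values. Averaging over the conditioning values proves validity.

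Finally, (4) places the confidence set within $C_\alpha/\sqrt N$ of $\eta^T\tilde\xi$. Since $N\ge c_0n$ with selective probability tending to one, the bound on its diameter follows. ∎
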